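# Conditional Limits on Fast Augmenting Paths: Incremental Minimum s-t Cuts and Blocking Flows in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Karger and Levine find augmenting paths in an undirected graph with n vertices, m edges and flow value v in O(n√v) amortized time each. Their method also works while edges are being inserted, and then maintains a minimum s-t cut in Õ(m + v·min{m, n√v}) total time, which is Õ(n^{5/2}) on simple graphs. We show that, under the combinatorial 4-clique hypothesis, no combinatorial algorithm improves this bound by a polynomial factor. The lower bound applies to maintaining the minimum cut closest to the source, even offline, and to maintaining an arbitrary minimum cut against an adaptive adversary. If only the flow value is wanted, the same hypothesis gives a tight m^{2−o(1)} bound for unit-capacity multigraphs, which answers a question of Saranurak and Wang.

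Karger and Levine also asked whether their speedup carries over to blocking flows. Under the combinatorial triangle hypothesis it does not, for exact blocking flows and combinatorial algorithms. Producing any flow that Dinitz's algorithm could return on a simple undirected graph takes the full Even–Tarjan time m·min{v, n^{2/3}, m^{1/2}}, up to subpolynomial factors.

## 1 Introduction

This paper asks how much further the fast augmenting paths of Karger and Levine [13] can be taken. Their method rests on two observations about undirected graphs: an acyclic flow of value v occupies O(n√v) edges, and a spanning forest can stand in for all the other edges. A search of the residual graph therefore costs O(n√v) rather than O(m), and a maximum flow costs Õ(m + nv^{3/2}). (The Õ notation hides polylogarithmic factors.)

For computing one maximum flow, this bound has been overtaken, first by Õ(m + nv) [14] and eventually by m^{1+o(1)} [4]. For growing graphs it has lasted. Goranci and Henzinger [8] maintain an exact maximum flow in a simple undirected graph under edge insertions in Õ(n^{5/2}) total time, which is the Karger–Levine bound at v = n. Goranci, Henzinger, Räcke and Sricharan [9] made the Õ(m + nv) algorithm incremental, but only for approximate flows.

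The known lower bounds do not account for the exponent 5/2. Those of Dahlgaard [5] use directed edges or capacities. Saranurak and Wang [20] recently proved an n^{4−o(1)} bound for combinatorial algorithms on capacitated graphs, under the 4-clique hypothesis, and left unit-capacity multigraphs open. We know of no earlier bound for simple undirected graphs above the n² time needed to read the input.

Our main result is that, under the same hypothesis, **n√v is the right price per augmenting path for a combinatorial algorithm that maintains a minimum cut in a growing graph**. The total time is (v·min{m, n√v})^{1−o(1)} for all polynomially related n, m and v, and so n^{5/2−o(1)} on simple graphs. The bound holds if the algorithm must say which vertices the source reaches in the residual graph, even when it knows all insertions in advance. It also holds if the algorithm need only name one edge of some minimum cut, provided that the next insertion may depend on its answer. In particular, it covers deterministic algorithms that maintain any minimum cut.

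The construction has the shape of Karger and Levine's example of a flow that needs Θ(n√v) edges: a chain of n/√v blocks, each with about √v vertices. We make each block simulate its own fully dynamic directed graph. A change to that graph costs O(1) units of flow. Since the blocks are in series, the same units pay for a change in every block. Thus a flow of value v supports about n√v reachability questions, each on a graph with v arcs.

Our second result concerns a question at the end of [13]. If a blocking flow could also be found in O(n√v) time, then Dinitz's algorithm [6] would run in O(n^{13/6}) time on simple undirected graphs. We show that, under the triangle hypothesis, no combinatorial implementation of that algorithm is polynomially faster than the O(m·min{v, n^{2/3}, m^{1/2}}) bound of Karzanov [15] and Even and Tarjan [7]. This is n^{8/3} in the worst case. The implementation may break ties as it likes, and need only output the final flow. The same graphs give an unconditional lower bound for implementations that keep few edges in memory.

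| Problem (undirected, unit capacities) | Upper bound | Matched here, up to n^{o(1)}, assuming |
|---|---|---|
| Incremental minimum cut, source-closest or adaptive; simple graphs, or multigraphs with v ≤ n² | Õ(m + v·min{m, n√v}) [13, 8] | combinatorial 4-clique |
| Incremental flow value; multigraphs | O(m²) | combinatorial 4-clique, or k-cycle |
| Any output of Dinitz's algorithm; simple graphs | O(m·min{v, n^{2/3}, m^{1/2}}) [15, 7] | combinatorial triangle |

*Table 1: Summary of results. Bounds under combinatorial hypotheses apply to combinatorial algorithms.*

We do not obtain n^{5/2} from a standard hypothesis for algorithms that report only the flow value in a simple graph. For those we give a reduction from a less studied problem, that of deciding whether every triangle of a graph lies in a 5-clique.

Several ingredients are borrowed:

- Simulating an arc by three undirected edges is a standard device [17, 16].
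- Cancelling an edge at one terminal by an edge at the other appears in [5, 20].
- The encoding of 4-clique as dynamic reachability follows Jin and Xu [11].
- Ordering triangle tests by path length follows Roditty and Zwick [19].

What we add is the simulation of many dynamic directed graphs by one simple undirected graph of small flow, the two ways of reading their answers from a minimum cut, and a blocking flow instance that withstands arbitrary tie-breaking.

Section 2 defines the problems and hypotheses. Section 3 builds the chain of blocks, and Section 4 applies it to simple graphs. Section 5 treats blocking flows, and Section 6 treats parallel edges. Section 7 lists open questions.

## 2 Notation and definitions

Our notation is as follows:

| | |
|---|---|
| s, t | the source and sink |
| n, m, v | bounds on the number of vertices, the number of edges and the flow value, with n ≤ m |
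| λ | the current maximum flow value |
| G_f | the residual graph of a flow f |
| E_f | the edges that carry flow in f |

All edges have unit capacity and all flows are integral. A graph is *simple* if it has no parallel edges. Edges are undirected, and *arcs* are directed.

If f is a maximum flow, the set of vertices reachable from s in G_f is the intersection of the source sides of all minimum s-t cuts. It is the source side of the *source-closest* minimum cut and does not depend on f.

**Definition 2.1** In each of the following problems, an initially empty graph receives at most m edge insertions, interleaved with at most m queries. Throughout, λ ≤ v.

- Value: a query asks for λ.
- SourceSide: a query asks whether a given vertex is on the source side of the source-closest minimum cut.
- Bottleneck: a query, made when λ > 0, asks for any edge that lies in some minimum s-t cut. Later operations may depend on the answer.

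Running time means total time. An algorithm for Value or SourceSide is *offline* if it is given the whole sequence in advance. A randomized algorithm must answer all queries correctly with probability at least 2/3.

**Definition 2.2** A *shortest-path flow* is a maximum flow that can be obtained from the zero flow by repeatedly sending one unit along some shortest s-t path of the residual graph.

Every output of Dinitz's algorithm is a shortest-path flow, since each blocking flow can be split into paths that are applied one at a time.

The *combinatorial triangle hypothesis* says that, for every δ > 0, no combinatorial algorithm detects a triangle in an h-vertex graph in O(h^{3−δ}) time. It is equivalent to the corresponding hypothesis for Boolean matrix multiplication [21]. The *combinatorial 4-clique hypothesis* says the same of 4-cliques and O(h^{4−δ}) time (see [3, 11, 20]). Both allow randomization.

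As usual, "combinatorial" is an informal term that excludes fast matrix multiplication and its relatives. Our theorems are stated as reductions and do not depend on this term. The reductions themselves only build graphs and call the assumed algorithm.

## 3 Many reachability problems in one flow

We first prove three facts about cuts, and then use them to build the hard instance.

### 3.1 Structure lemmas

#### 3.1.1 Insertions can reverse arcs

A *block* is an undirected multigraph with two terminals σ and τ. Its other vertices are *inner*. An edge στ is *direct*.

**Definition 3.1** Let R be a directed graph on the vertices of a block. The block *represents R at level L* if, for every vertex set X with σ ∈ X and τ ∉ X, the number of edges leaving X is

L + 2·(the number of arcs of R leaving X).

If R has no σ-τ path, then the minimum σ-τ cut of the block is exactly L, and we call the block *tight*. Otherwise the minimum cut is at least L + 2. The empty block represents the empty directed graph at level 0.

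**Lemma 3.2** Suppose that a block represents R at level L. Then, with loops discarded:

(a) After inserting xy, σy and xτ, it represents R with the arc x→y added, at level L + 1.

(b) If R has an arc x→y, then after inserting two copies each of σx and yτ, it represents R with that arc reversed, at level L + 2.

(c) After inserting a direct edge, it represents R at level L + 1.

**Proof.** Let χ be the indicator function of X, so χ(σ) = 1 and χ(τ) = 0. An edge xy contributes |χ(x) − χ(y)| to the cut, which is zero for a loop. An arc x→y contributes (χ(x) − χ(y))⁺ to the number of arcs leaving X, where z⁺ = max{z, 0}. The new edges in (a) contribute

|χ(x) − χ(y)| + (1 − χ(y)) + χ(x) = 1 + 2(χ(x) − χ(y))⁺.

Those in (b) contribute

2(1 − χ(x)) + 2χ(y) = 2 + 2(χ(y) − χ(x))⁺ − 2(χ(x) − χ(y))⁺.

The edge in (c) contributes 1. These identities also hold when x or y is a terminal. ∎

#### 3.1.2 A minimum cut lies in one block

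A *chain* consists of K blocks with disjoint sets of inner vertices, in which block i has terminals z_{i−1} and z_i. We call z_0, …, z_K the *hubs*, and set s = z_0 and t = z_K. Let λ_i be the minimum cut between the terminals of block i.

**Lemma 3.3** In a chain, λ = min_i λ_i. If λ > 0, then every minimum cut has all its edges in one block i with λ_i = λ, and the hubs on its source side are exactly z_0, …, z_{i−1}. Every block with λ_i = λ contains such a cut.

**Proof.** A minimum cut of block i extends to an s-t cut of the same size, by placing earlier blocks with s and later blocks with t.

Conversely, any s-t cut separates the terminals of some block i, and so contains at least λ_i of its edges. If the cut is minimum, it follows that λ_i = λ and that the cut has no other edges. When λ > 0 it therefore separates no other pair of consecutive hubs. ∎

#### 3.1.3 Parallel edges can be removed cheaply

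Subdividing parallel edges would cost a vertex per edge and lose the factor √v that we are after. Instead we enlarge the hubs.

**Lemma 3.4** Consider a chain of K blocks under edge insertions. Suppose that at all times λ < r² and each block has

- at most r inner vertices, with no parallel edges between them,
- at most r edges between any inner vertex and either terminal, and
- at most r² direct edges.

Then the chain can be simulated by a growing simple graph with O(Kr + r²) vertices and O(Kr²) edges. After O(Kr²) initial insertions, each insertion into the chain becomes one insertion, computable in constant time. The two graphs always have the same minimum cuts, as sets of edges. Each hub is replaced by a set of vertices, which lies on that hub's side of each minimum cut.

**Proof.** Let q = 10r. Replace each hub z_i by a clique Q_i whose vertices are numbered modulo q. Add a new source and join it to Q_0 by r² paths of length two, with distinct midpoints and with their ends spread evenly over Q_0. Join Q_K to a new sink in the same way.

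Edges of the chain are placed as follows. An edge between inner vertices is unchanged. The jth edge between an inner vertex x and z_i joins x to vertex j of Q_i. Number the direct edges of block i from 0. The one numbered aq + b, where 0 ≤ b < q, joins vertex b of Q_{i−1} to vertex a + b of Q_i. Since a < q, the graph is simple.

A clique vertex has at most r edges to the inner vertices of each adjacent block. It also has at most ⌈r²/q⌉ ≤ r direct edges or path edges on each side. So at most 4r of its edges leave the clique.

Suppose that a cut splits a clique, and let Z be the smaller part. Moving Z across the cut removes at least |Z|q/2 = 5r|Z| edges and adds at most 4r|Z|. Hence no minimum cut splits a clique.

Every cut of the chain gives a cut of equal size in the new graph, so the minimum is less than r². A minimum cut therefore keeps Q_0 with the source and Q_K with the sink. It also keeps each midpoint with its two neighbors. The cuts with all these properties are exactly the cuts of the chain. ∎

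### 3.2 A block that looks for cliques

Let H be a 4-partite graph with parts A, B, C and D, each indexed by 1, …, N. We define a directed graph R(H) with eight layers

σ, B, C, C′, D, D′, B′, τ,

where a prime denotes a copy. It has *fixed* arcs b→c, c′→d and d′→b′ for the edges bc, cd and db of H.

It also has one arc, called a *gate*, for each of the pairs (σ, b), (c, c′), (d, d′) and (b′, τ). A gate is *open* if it points toward the later layer, and *shut* if it points the other way. One more gate, the *override*, joins σ and τ. All gates start shut, and the override stays shut except in the proof of Theorem 4.5.

For a ∈ A and b ∈ B, *position (a, b)* is the following setting of the other gates:

- The gate of c ∈ C is open if and only if ac is an edge. The same rule applies to d ∈ D.
- The gates (σ, b) and (b′, τ) are open if and only if ab is an edge.
- The gates at all other vertices of B and B′ are shut.

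**Lemma 3.5** In position (a, b), with the override shut, R(H) has a σ-τ path if and only if some 4-clique of H contains a and b.

**Proof.** A shut gate enters σ, or leaves τ, or enters a vertex of C or D that then has no outgoing arc. So a simple σ-τ path uses no shut gate, and must have the form σ, b, c, c′, d, d′, b′, τ. Its gates are open exactly when ab, ac and ad are edges. Its fixed arcs exist exactly when bc, cd and db are edges. ∎

Now take K such graphs H_1, …, H_K. Using Lemma 3.2(a), we build a chain whose ith block represents R(H_i), and we add direct edges until all levels equal the largest one. We then take N² *steps*, one for each index pair (a, b) in lexicographic order. Each step begins with the following procedure.

```
SetGates(a, b)
  for each block
    reverse the gates that must change to reach position (a, b),
      using Lemma 3.2(b)
  insert direct edges until all levels equal the largest one
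```

The step then inserts either one more direct edge into every block or none at all. The run may be abandoned during these last insertions.

**Lemma 3.6** Such a run takes O(KN²) time to generate. It uses O(KN) vertices and O(KN²) edges, and λ ≤ 27N² throughout. It satisfies the conditions of Lemma 3.4 with r = 7N.

**Proof.** The graph R(H_i) has at most 3N² + 4N + 1 ≤ 8N² arcs, which bounds the initial level. In each block, a step reverses at most five gates, counting the override. Each of the N steps that begins a new value of a reverses at most 2N more. So no level exceeds

8N² + (2·5 + 1)N² + 2·2N·N = 23N².

After SetGates, at most two arcs leave σ. Since the graph only grows, λ_i ≤ 23N² + 4 ≤ 27N² < r² at all times. This also bounds the number of direct edges in a block, because they cross every cut between its terminals.

A block has 6N inner vertices. Edges between them come only from Lemma 3.2(a), so none are parallel. An inner vertex meets at most N fixed arcs and one gate, which together give it at most N + 2 edges to the terminals. Its gate is reversed at most 2N times, adding two such edges each time. The total is at most 5N + 2 ≤ r.

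The size bounds follow. Apart from the insertions, the work per block is O(N) when a changes and O(1) in any other step. ∎

## 4 Lower bounds for growing simple graphs

We can now prove the main theorem. Write

W = v·min{m, n√v}.

**Theorem 4.1** Fix constants 0 < α ≤ 1 ≤ β ≤ 2 and ε > 0, and let v = ⌊n^α⌋ and m = ⌊n^β⌋. Suppose that offline SourceSide, or Bottleneck, can be solved on simple graphs in O(W^{1−ε}) time. Then a 4-clique in an h-vertex graph can be detected in Õ(h^{4−min{ε, α}}) time.

The value of the flow tells us only whether *some* block is tight. To rule out a clique we need to know that *every* block is tight. The next two lemmas extract this from the two kinds of cut query.

In both lemmas H_K has no edges, so that block K is always tight. We describe the procedures on the chain. By Lemmas 3.4 and 3.6 they can be run on the simple graph, with any vertex of Q_i standing for z_i.

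```
SweepHubs
  for each (a, b)
    SetGates(a, b)
    for i = 1 to K
      if i < K, ask whether z_i is on the source side
      insert a direct edge into block i
  return "clique" if any answer was yes, and otherwise "no clique"
```

**Lemma 4.2** SweepHubs decides whether any of H_1, …, H_{K−1} has a 4-clique. Its operations do not depend on the answers it receives.

**Proof.** Let L be the common level after SetGates. When z_i is queried, blocks 1, …, i − 1 have level L + 1 and the others have level L. Block K is tight, so λ = L > 0.

By Lemma 3.3, the blocks that contain minimum cuts are the tight ones among i, …, K. Thus z_i is on the source side of every minimum cut exactly when block i is not tight. By Lemma 3.5, this happens exactly when a and b lie in a 4-clique of H_i. ∎

With Bottleneck queries the algorithm chooses which cut to show us. We reinforce whichever block it names, which forces it to name another.

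```
ChaseBottlenecks
  for each (a, b)
    SetGates(a, b), and unmark all blocks
    repeat K times
      ask for a bottleneck edge, and let i be its block
      if block i is marked, return "clique"
      mark block i, and insert a direct edge into it
  return "no clique"
```

**Lemma 4.3** ChaseBottlenecks decides whether any of H_1, …, H_{K−1} has a 4-clique, whichever correct answers it receives.

**Proof.** Again let L be the level after SetGates. A tight block has λ_i = L while it is unmarked, and λ_i = L + 1 once it is marked. Any other block has λ_i ≥ L + 2. Since block K is tight, Lemma 3.3 shows that only tight blocks are named, and that a marked block is named only if no unmarked tight block remains.

So if all K blocks are tight, the K queries name each of them once. If some block is not tight, a repetition must occur. Lemma 3.5 completes the proof. ∎

**Proof of Theorem 4.1.** Given a graph with h vertices, set n = h. For a small constant η > 0, let

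N = ⌊η√v⌋ and K = 1 + ⌊min{m, n√v}/v⌋.

Since min{m, n√v} ≥ v, we have 2 ≤ K ≤ 2·min{m, n√v}/v. The simple graph then has O(KN + N²) = O(ηn) vertices and flow at most 27η²v. There are O(KN²) = O(η²m) insertions and queries. For small enough η these quantities are at most n, v and m, respectively. Also (K − 1)N⁴ = Θ(W).

Divide the h vertices into ⌈h/N⌉ groups of size N, padding with isolated vertices. Each ordered 4-tuple of groups defines a 4-partite graph on copies of those groups, in which vertices of different parts are adjacent when their originals are. The input has a 4-clique if and only if one of these O(h⁴/N⁴) graphs does.

Process these graphs K − 1 at a time using Lemma 4.2 or 4.3, filling out the last batch with edgeless graphs. Since W ≤ h⁴, there are O(h⁴/W) batches. Each costs

O(W^{1−ε} + KN²) = O(W^{1−ε} + W/v).

As W ≥ h, the total is O(h^{4−ε} + h^{4−α}). If the algorithm is randomized, run each batch O(log h) times and take the majority. ∎

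Two variants follow from the same proof. First, the operations of SweepHubs are fixed in advance and can be run backward, so the bound for SourceSide also holds under deletions. Second, ChaseBottlenecks can use any algorithm that maintains some minimum cut and tells which side a vertex is on. By Lemma 3.3, binary search over the hubs finds the block that holds the cut, at the cost of a factor O(log n) in the number of queries.

The matching upper bound is the algorithm of [13], run incrementally as in [8]. We include the argument to confirm that it has this dependence on m and v and answers our queries.

**Theorem 4.4** [13, 8] On simple graphs, Value, SourceSide and Bottleneck can be solved deterministically in Õ(m + W) time.

**Proof.** We use three known facts:

- An acyclic flow of value at most v has O(n√v) edges [13, Theorem 3.1].
- A flow f can be made acyclic in O(|E_f|) time [13, Lemma 3.6].
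- A spanning forest can be maintained under insertions and deletions in O(log² n) deterministic amortized time, and an insertion never removes a forest edge [10].

Keep an acyclic maximum flow f and a spanning forest T of the unused edges. An unused edge can be replaced by a path in T, so a residual search of T ∪ E_f finds the set S of vertices reachable from s in G_f. Resume this search whenever an insertion adds an edge to T. If it reaches t, augment, make the flow acyclic, update T and start a new search.

The set S answers SourceSide queries. The search can also keep a list of the edges of E_f that leave S, and any of them answers a Bottleneck query.

There are at most v + 1 searches, each over O(min{m, n√v}) edges. An augmentation puts flow on fewer than n new edges, and an edge can lose flow only after gaining it. So there are O(m + nv) forest updates. ∎

For the flow value alone, the chain gives the following.

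**Theorem 4.5** Let 0 < ε ≤ 1. If offline Value can be solved on simple graphs in O(n^{5/2−ε}) time, then one can decide in O(h^{5−2ε}) time whether every triangle of an h-vertex graph lies in a 5-clique.

**Proof.** Take K = N = h, with one block for each vertex i. The parts of H_i are four copies of the vertex set. Two vertices in different parts are adjacent if their originals are adjacent to each other and to i.

In step (a, b), let SetGates also set the override of block i, opening it exactly when {i, a, b} is not a triangle. By Lemma 3.5, block i is then tight exactly when {i, a, b} is a triangle that lies in no 5-clique. By Lemma 3.3, some block is tight exactly when λ equals the common level. So one Value query per step suffices. The simple graph has O(h²) vertices and takes O(h³) time to generate. ∎

We know of no combinatorial algorithm for this extension problem with exponent below 5. However, its hardness is not a standard hypothesis, and we do not derive it from one.

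## 5 Lower bounds for blocking flows

We now turn to static graphs. A spanning forest preserves reachability among the unused edges, but blocking flows depend on distances. The next theorem shows that this difference cannot be overcome cheaply. Write

W′ = m·min{v, n^{2/3}, m^{1/2}}.

**Theorem 5.1** Fix constants 0 < α ≤ 1 ≤ β ≤ 2 and ε > 0, and let v = ⌊n^α⌋ and m = ⌊n^β⌋. Suppose that some shortest-path flow of a simple undirected graph can always be found in O(W′^{1−ε}) time. Then a triangle in an h-vertex graph can be detected in Õ(h^{3−min{ε, α, 1/2}}) time.

Let H be a tripartite graph with parts A = {a_1, …, a_k}, C and D, where |C| = |D| = N ≥ k. We build a simple graph G(H) from three pieces.

- The *core* has layers A, C, D and A′. It has edges a_j c, cd and d a′_j for the corresponding edges of H. For each j it also has a *detour*, which is a path of length four from a_j to a′_j through three new vertices.
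- The *source ramp* has layers {s}, F_1, …, F_{2k}, with consecutive layers completely joined. Layer F_1 has k vertices, and each later layer has w = ⌈2√k⌉ vertices. For each j the ramp also has a vertex p_j adjacent to all of F_{2j}. One edge joins p_j to a_j.
- The *sink ramp* is a mirror image of the source ramp. It contains t and is joined to the core by edges a′_j p′_j.

The graph has O(k^{3/2} + N) vertices and O(N²) edges. Its flow value is at most k, the degree of s. Call a path in a ramp *straight* if it has the form s, F_1, …, F_{2j}, p_j, or the mirror image of this form.

**Lemma 5.2** Every run of shortest augmenting paths on G(H) finds k paths. The jth path goes straight from s to p_j and on to a_j. It reaches a′_j either along detour j or along a path a_j, c, d, a′_j with c ∈ C and d ∈ D. It then goes to p′_j and straight to t.

**Proof.** Let j ≤ k, and assume the claim for the first j − 1 paths.

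We first find a straight path to p_j on unused edges. Some vertex of F_1 is untouched, and through it all of F_2 is reached. Suppose that at least w/2 vertices of F_ℓ are reached, moving one layer forward at a time along unused edges. A vertex of F_{ℓ+1} that is not reached has at least w/2 used edges to F_ℓ. Fewer than k edges between these layers are used. So fewer than 2k/w ≤ w/2 vertices of F_{ℓ+1} are not reached. By induction we reach F_{2j}, and then p_j, whose edges are unused.

The same argument applies to the sink ramp, and detour j is unused. Hence there is an augmenting path of length (2j + 2) + 4 + (2j + 2) = 4j + 8.

Now let P be a shortest augmenting path. It first leaves the source ramp by some edge p_i a_i, and it last enters the sink ramp by some edge a′_{i′} p′_{i′}. The edges of this kind with index below j are saturated, so i, i′ ≥ j. Every vertex of A is at distance at least three from every vertex of A′. Therefore

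|P| ≥ (2i + 2) + 3 + (2i′ + 2).

Since |P| ≤ 4j + 8, we have i = i′ = j. The ramps are bipartite, so a ramp portion that is not straight would add at least two edges, which is too many. Thus both ramp portions are straight, and the portion from a_j to a′_j has length three or four.

This middle portion avoids the ramps, because the source ramp is at distance at least four from a′_j and the sink ramp is at distance at least four from a_j. If it enters a detour, it uses all four edges of that detour, so it is detour j. Otherwise it stays in the layers A, C, D and A′, where its length must be odd. It then has the form a_j, c, d, a′_j. ∎

**Lemma 5.3** A shortest-path flow of G(H) uses an edge between C and D if and only if H has a triangle.

**Proof.** By Lemma 5.2, a path that uses such an edge exhibits a triangle.

Conversely, let j be the least index for which a_j lies in a triangle. The first j − 1 paths use detours, so the three edges corresponding to that triangle are unused. Together with the straight ramp paths found above, they give an augmenting path of length 4j + 7. So the jth path cannot use its detour, and it uses an edge from C to D. By Lemma 5.2 no path goes from D to C, so this flow is never cancelled. ∎

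**Proof of Theorem 5.1.** Set n = h. Let N = ⌊η√m⌋ and k = ⌊η·min{v, n^{2/3}, m^{1/2}}⌋. For a small enough constant η, the graph G(H) has at most n vertices, at most m edges and flow at most v. Also kN² = Θ(W′).

Divide the vertices of the input into groups of size k, and separately into groups of size N. One group of the first kind and two of the second define a tripartite graph H. There are O(h³/W′) such graphs, and the input has a triangle if and only if one of them does.

By Lemma 5.3, each can be tested in O(W′^{1−ε} + N²) time, with O(log h) repetitions if the algorithm is randomized. The total is Õ(h³(W′^{−ε} + 1/k)). Finally, W′ ≥ h and k = Ω(h^{min{α, 1/2}}). ∎

The theorem concerns blocking flows for the true distances in G_f. It does not restrict algorithms that change the length function or first discard edges.

For this task, the comparison in the title of [13] is reversed. In the usual network for bipartite matching, every maximum matching is a shortest-path flow, so O(n^{5/2}) time suffices. On simple undirected graphs, combinatorial algorithms need n^{8/3−o(1)} time under the triangle hypothesis.

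The same graphs limit, with no hypothesis, any implementation that sets most edges aside and rescans them from time to time.

**Theorem 5.4** Suppose that an algorithm uses S bits of memory and p sequential passes over the edges, given in arbitrary order. Suppose that, with probability at least 2/3, it outputs a shortest-path flow of any simple n-vertex graph with flow value at most v. Then pS = Ω(n·min{v, n^{2/3}}).

**Proof.** Take N = Θ(n) and k = Θ(min{v, n^{2/3}}), and let the edges between C and D form a perfect matching. Two players hold subsets of {1, …, k} × {1, …, N}. The first encodes her set as the edges between A and C, and the second encodes his as the edges between A′ and D. The sets intersect exactly when H has a triangle.

The players simulate the algorithm by exchanging its memory twice per pass. They add one bit that records whether an edge between C and D has been output. By Lemma 5.3 they decide set disjointness on kN elements, which requires Ω(kN) bits of randomized communication [12]. ∎

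In particular, when v ≤ n^{2/3}, an implementation with room for Õ(n√v) edges needs √v passes, up to logarithmic factors.

## 6 Extensions to graphs with parallel edges

With parallel edges the flow value can exceed n. The bounds of Section 4 continue to match up to v = n².

**Theorem 6.1** For unit-capacity multigraphs, Theorem 4.1 holds for all constants 1 ≤ β ≤ 2 and 0 < α ≤ β, and Theorem 4.4 holds as stated.

**Proof.** For the lower bound, use the chain without applying Lemma 3.4. It has O(KN) vertices. Since v ≤ m and v ≤ n², we still have min{m, n√v} ≥ v and W ≤ n⁴, so the calculation is unchanged.

For the upper bound, merge parallel edges into one edge of integer capacity. An acyclic flow still uses O(n√v) merged edges, and cycles can be removed in Õ(|E_f|) time [13, Theorem 7.1 and Lemma 7.3]. An insertion parallel to an edge of E_f creates at most one new residual arc, from which the search is resumed. ∎

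Augmenting paths solve Value on unit-capacity multigraphs in O(m²) total time. Saranurak and Wang [20] ask whether there is a matching conditional lower bound or an O(m^{2−ε}) algorithm. A single block gives the lower bound.

For algorithms that are not combinatorial we use the *k-cycle hypothesis* [2, 18]. It says that for every ε > 0 there is a k such that no O(m^{2−ε})-time algorithm detects directed k-cycles in graphs with m arcs.

**Theorem 6.2** Let 0 < ε ≤ 1. Suppose that offline Value can be solved on undirected unit-capacity multigraphs in O(m^{2−ε}) time. Then:

(a) A 4-clique in an h-vertex graph can be detected in O(h^{4−2ε}) time.

(b) For every fixed k ≥ 3, a directed k-cycle in a graph with m arcs can be detected in randomized O(m^{2−ε}) time.

**Proof.** For (a), let H consist of four copies of the vertex set, and use one block with N = h. After each call of SetGates, compare λ with the level. By Lemma 3.5, they differ in some step exactly when there is a 4-clique. There are O(h²) insertions, on only O(h) vertices.

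For (b), discard isolated vertices and apply color coding [1]. Color the vertices uniformly with residues modulo k, and keep only the arcs that increase the color by one. A given k-cycle survives with probability at least k^{−k}. Split each vertex u of color 0 into u, which keeps the outgoing arcs, and u′, which keeps the incoming arcs. Add shut gates (σ, u) and (u′, τ), and represent the result by a block.

For each u in turn, open its two gates, compare λ with the level, and shut the gates again. The two numbers differ exactly when there is a path from u to u′, that is, a surviving k-cycle through u. By Lemma 3.2 there are O(m) insertions. For fixed k, constantly many repetitions give bounded error. ∎

Both sequences are fixed in advance, so the theorem also holds under deletions. Replacing each edge by two opposite arcs extends it to directed multigraphs.

## 7 Conclusion

Under standard hypotheses about combinatorial algorithms, we have found two limits on fast augmenting paths. Their cost of n√v per path is optimal for maintaining a minimum cut in a growing graph, when the cut is source-closest or the adversary is adaptive. And their replacement of m by n√v cannot be carried over to exact blocking flows.

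The main open question is whether the flow value alone needs n^{5/2−o(1)} time on simple graphs under a standard hypothesis. One obstacle is that the sequence of values has a short certificate. It consists of one augmenting path for each increase, together with the edges of a minimum cut just before that increase and at the end. Using dynamic connectivity, this can be checked in Õ(m + nv) time. A tight deterministic reduction from clique detection would therefore also give quickly checkable certificates that a graph has no clique.

It is also open whether fast matrix multiplication can beat n^{5/2} for incremental minimum cuts, or n^{8/3} for shortest-path flows. Our reductions show that any such improvement would itself detect 4-cliques or triangles polynomially faster than exhaustive search.
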